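# Midpoint Crossover Can Delay the Termination of Evolutionary Pattern Search Almost Exponentially

Claude

*Autonomous unpublished manuscript*

## Abstract

Evolutionary pattern search algorithms (EPSAs) terminate when their step length falls below a tolerance $\epsilon$. This paper shows that the cost of this rule depends drastically on the crossover operator. We study a generational, elitist EPSA with a fixed population size, single-coordinate mutation and exact arithmetic, on functions whose initial level set lies in the unit ball of $\mathbf R^n$. With coordinate-wise crossover it terminates in $O(\epsilon^{-n})$ expected generations. Now let crossover return the midpoint of the parents, at a rate $\chi$. There is a constant $A$ such that, if $n\ge A$ and $2^{-n/A}\le\chi\le0.9$, the algorithm can need $\exp(\epsilon^{-1+2^{-n}})$ generations with probability tending to one. The objective depends on $\epsilon$, is smooth and has one stationary point. The result is close to best possible in two respects. The expected time is always at most $\exp(O(1/\epsilon))$, and it is polynomial in $1/\epsilon$ when $\chi$ is below a constant multiple of $2^{-n}$.

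## 1 Introduction

We consider the time that an evolutionary algorithm needs to terminate when it minimizes a function $f:\mathbf R^n\to\mathbf R$. The EPSAs of Hart [7] keep a step length $\Delta$ and reduce it after all $2n$ coordinate mutations of the best individual have failed. Hart proves that they approach a stationary point along a subsequence with probability one, and he proposes to stop when $\Delta$ is small.

Crossover plays a minor part in that analysis. Hart calls a crossover operator *discrete* if two parents have finitely many possible offspring. His proof uses coordinate-wise swaps, which keep the population on a lattice. A crossover rate $\chi$ then multiplies his bound on the length of an iteration by $1/(1-\chi)$. It is natural to ask whether other discrete operators are equally harmless.

We answer this question for *midpoint crossover*, the intermediate recombination of evolution strategies [4]. It has one possible offspring, $(y+z)/2$, and it keeps every individual rational. Let $T_\epsilon$ be the number of generations until $\Delta<\epsilon$ in the generational EPSA of Section 2.1. The table gives our worst-case bounds for functions whose initial level set lies in the unit ball. The positive constants $A$ and $b$ depend only on the population size $N$ and on the selection and mutation parameters.

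| Crossover | Conditions | Bound |
|---|---|---|
| coordinate-wise | $\chi\le0.9$ | $E(T_\epsilon)=O(\epsilon^{-n})$ |
| midpoint | $\chi\le(b/N)2^{-n}$ | $E(T_\epsilon)\le\epsilon^{-O(1)}$ |
| midpoint | $\chi\le0.9$ | $E(T_\epsilon)\le\exp(O(1/\epsilon))$ |
| midpoint | $n\ge A$, $\ 2^{-n/A}\le\chi\le0.9$ | $T_\epsilon\ge\exp(\epsilon^{-1+2^{-n}})$ with probability $1-o(1)$, on some smooth $f$ |

The last line is the main result. It shows that no polynomial bound on the stopping time extends to all discrete crossover operators, even at exponentially small crossover rates. Together with the second line, it shows that polynomial termination is lost at rates of order $2^{-\Theta(n)}$.

The loss of the lattice does not by itself explain this. The population collapses to copies of its best member after a bounded expected number of generations, so halvings do not accumulate over the run. Changing the $\ell$th binary digit of the best individual takes $\ell$ crossovers between two collapses, which has probability exponentially small in $\ell$. A slow example must keep improving on coarse lattices while it waits for these rare events, at every scale simultaneously.

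Section 2 defines the algorithm and reviews related work. Section 3 analyzes the population between collapses and proves the upper bounds. Section 4 constructs the slow objective and proves the lower bound. Section 5 discusses the scope of the results.

**Notation** The unit vectors are $e_1,\dots,e_n$, and $L(x_0)=\{x\mid f(x)\le f(x_0)\}$. We write $E(X;G)$ for the expectation of $X$ times the indicator of an event $G$. Asymptotic notation in the proofs refers to $\epsilon\to0$, with $n$ and the parameters of the algorithm fixed.

## 2 Background

### 2.1 A Generational EPSA

Fix a population size $N\ge3$, a mutation rate $\mu\in(0,1)$ and a number $\pi>0$. Parents are selected independently, by any rule that gives each member of the population probability at least $\pi$. The rule may depend on the history of the run. A constant is *structural* if it depends only on $N$, $\mu$ and $\pi$. The crossover rate satisfies $0<\chi\le0.9$.

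1. Given $N$ individuals, let the *incumbent* $x=x_0$ be a best one. Set $\Delta=1$ and start with an empty record.
2. Create $N-1$ offspring independently, as follows.
   - Select a parent.
   - With probability $\chi$, select a second parent and apply crossover.
   - With probability $\mu$, add one of the $2n$ *basic steps* $\pm\Delta e_j$, chosen uniformly.
3. Let the new population consist of $x$ and the offspring.
4. If some offspring is strictly better than $x$, make a best offspring the incumbent and clear the record.
5. Otherwise, record each point $x\pm\Delta e_j$ that is among the offspring. If all $2n$ have been recorded, halve $\Delta$ and clear the record. This is a *contraction*.
6. Stop if $\Delta<\epsilon$. Otherwise return to step 2.

With coordinate-wise crossover, this is an EPSA of [7] with multinomial mutation and the absolute form of the step length stopping rule. Unless stated otherwise, crossover below is midpoint crossover. Arithmetic is exact and objective functions are Borel measurable.

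### 2.2 Analyses of Pattern Search and Crossover

Hart's theory extends the lattice argument of Torczon [12]. Audet and Dennis [2] allow arbitrary additional trial points, provided that they lie on the current mesh. Audet [1] gives deterministic examples showing that several hypotheses of this theory, including the rationality of certain parameters, cannot be dropped. These examples are the closest predecessors of ours. They concern limit points, and they exploit the freedom to choose the steps of the algorithm. Here the steps are random, all data are rational, and the algorithm terminates almost surely.

There are two established ways to dispense with the mesh. One is to require sufficient decrease, for which Vicente [13] proves an $O(\epsilon^{-2})$ bound on the iterations needed to reach a gradient of norm $\epsilon$. The other is to treat points near earlier trial points specially, as in Audet et al. [3]. An EPSA does neither.

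For bit strings, Horn, Goldberg and Deb [8] construct long improving paths. Richter, Wright and Paxton [11] give functions on which crossover is provably harmful, and Lengler [9] proves polynomial versus exponential dichotomies in the parameters of evolutionary algorithms. Those bounds are exponential in the dimension. In our setting the dimension is fixed, and a path on the mutation lattice has only $O(\epsilon^{-n})$ points.

Our proof uses an exponential drift function, as in Hajek [6]. The general idea of a hierarchy whose higher levels absorb rarer disturbances is familiar from Gács [5].

## 3 Cycles of the Population

### 3.1 Description

A generation is a *reset* if every offspring has the incumbent as its parent and undergoes neither crossover nor mutation. Given the past, a reset has probability at least
$$b=\big(\pi(1-\mu)/10\big)^{N-1}.$$
A *cycle* runs from the end of one reset to the end of the next, so it starts from $N$ copies of the incumbent. A run that starts from $N$ copies of one point also begins with a cycle. Probabilities concerning a cycle are conditional on all that precedes it.

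Let $g$ be the number of generations in a cycle, and let $k$ be the number of them in which crossover is applied. Define
$$\lambda=\lceil\log_2(1/\chi)\rceil,\qquad \xi=\max(g,\lambda k),\qquad \beta=\log_2\Big(1+\frac b{N\chi}\Big),\qquad c=\frac b{2N}.$$
The first lemma shows that large cycles are rare.

**Lemma 1** For integers $u\ge0$, we have $P(k\ge u)\le2^{-\beta u}$ and $P(\xi>u)\le2^{1-cu}$. Also $E(g)\le1/b$.

**Proof.** We have $P(g>u)\le(1-b)^u\le2^{-cu}$, and the first inequality gives $E(g)\le 1/b$. Each generation uses crossover with probability at most $N\chi$ and is a reset with probability at least $b$. Thus, from any time, crossover precedes the next reset with probability at most $N\chi/(N\chi+b)=2^{-\beta}$. This gives the bound on $k$. Finally, $2^\beta=1+2c/\chi\ge1+c2^\lambda\ge2^{c\lambda}$ by Bernoulli's inequality, so $P(\lambda k>u)\le2^{-cu}$. ∎

In the rest of this subsection, hold $\Delta$ fixed at $1$. Every individual in a cycle that starts at $x$ has the form $x+v$, where
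$$\|v\|_1\le g,\qquad v\in2^{-k}\mathbf Z^n. \tag{1}$$
Let $S(\ell)$ be the set of all displacements $v$ that can occur, for any objective, in a cycle with $\xi\le\lambda\ell$. These sets contain $0$ and increase with $\ell$. The next lemma shows that they are much smaller than $2^{n\ell}$ when $\lambda$ is small compared with $n$.

**Lemma 2** For each $\delta>0$ there is a constant $C_\delta$, depending only on $\delta$ and $N$, such that $\log_2|S(\ell)|\le(\delta n+C_\delta\lambda)\ell$ for all integers $\ell\ge1$.

**Proof.** Cut the history of the cycle just before each generation that uses crossover. This gives $\ell+1$ segments, after padding with empty ones. Each individual at the end of a segment is the midpoint of two individuals from its beginning, possibly equal, plus an integer vector. The 1-norm of this vector is at most the length of the segment.

Hence the population is determined by one of $N^{2N(\ell+1)}$ choices of ancestors, together with an integer vector of dimension $nN(\ell+1)$ and 1-norm at most $N\lambda\ell$. For $0<z<1$, the number of such vectors is at most
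$$z^{-N\lambda\ell}\Big(\sum_{j\in\mathbf Z}z^{|j|}\Big)^{nN(\ell+1)}=z^{-N\lambda\ell}\Big(\frac{1+z}{1-z}\Big)^{nN(\ell+1)}.$$
A further factor $N$ selects the individual. Choose $z$ so that $2N\log_2\frac{1+z}{1-z}\le\delta$. ∎

Conversely, certain fine displacements are not too unlikely.

**Lemma 3** There is a structural integer $C_1\ge2$ with the following property. Let $\ell$ be sufficiently large in terms of $n$ and the structural parameters, and let $u,u',u''\in\{0,\pm1\}^n$. A cycle that starts at $x$ generates the point $x+u+2^{-\ell}u'+2^{-2\ell}u''$ with probability at least $2^{-C_1\lambda\ell}$.

**Proof.** Let all offspring but the first be copies of $x$ in every generation. Since $N\ge3$, a copy of $x$ remains available even if the incumbent changes. Let the first offspring descend from the previous first offspring, with one operation per generation, in this order:

1. mutations that add $u''$;
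2. $\ell$ crossovers with $x$;
3. mutations that add $u'$;
4. $\ell$ crossovers with $x$;
5. mutations that add $u$.

None of these generations is a reset. The sequence has probability at least $(c'/n)^{3n}(c'\chi)^{2\ell}$ for a structural $c'\in(0,1)$, and $\chi\ge2^{-\lambda}$. ∎

### 3.2 Upper Bounds

A *sweep* is a sequence of generations in which the first offspring tries the basic steps from the incumbent in turn, while the others copy the incumbent. It ends with an improvement or a contraction. At any time, a sweep follows with probability at least some $p>0$ that does not depend on $f$ or $\Delta$.

**Theorem 1** Assume that $L(x_0)$ lies in the unit ball. The following bounds hold uniformly in $f$.

(a) With midpoint crossover, $E(T_\epsilon)\le\exp(O(1/\epsilon))$.

(b) With midpoint crossover and $\beta>n$, we have $E(T_\epsilon)=O(\epsilon^{-n\beta/(\beta-n)})$. The condition $\beta>n$ holds if $\chi\le(b/N)2^{-n}$.

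(c) With coordinate-wise crossover, $E(T_\epsilon)=O(\epsilon^{-n})$.

**Proof.** Each cycle, and the period before the first reset, has conditional mean length at most $1/b$. It therefore suffices to bound the expected number of cycles that start with a given step length $\Delta\ge\epsilon$, and to sum over $\Delta=1,\frac12,\frac14,\dots$. Let $x$ be the incumbent at the start of such a cycle.

(a) Let $z$ minimize $f$ on $x+\Delta\mathbf Z^n$. With probability at least $\exp(-O(1/\Delta))$, the first offspring walks from $x$ to $z$ by mutations while the others copy the incumbent, and a sweep follows. Unless a contraction has already occurred, the incumbent in this sweep is a lattice minimizer. In either case the cycle contains a contraction.

(b) For an integer $j\ge0$, the unit ball contains at most $V=(2^{j+1}/\Delta+1)^n$ points of $x+2^{-j}\Delta\mathbf Z^n$. Consider the next $t=\lceil4V/p\rceil$ cycles. By Markov's inequality, with probability at least $3/4$ they include a contraction or $V$ improving cycles. If there is no contraction and each cycle has $k\le j$, the incumbent stays on this lattice, so it cannot improve $V$ times.

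Thus a contraction occurs with probability at least $3/4-t2^{-\beta j}$. This is at least $1/2$ for some $j$ with $2^j=O(\Delta^{-n/(\beta-n)})$. For this choice, $t=O(\Delta^{-n\beta/(\beta-n)})$. Repeating the argument bounds the expected number of cycles by $2t$.

(c) The population stays on $x+\Delta\mathbf Z^n$ until the next contraction, so the argument of (b) applies with $j=0$. ∎

In particular, $\Delta\to0$ almost surely if the stopping rule is removed. For continuously differentiable $f$, the mean value theorem then shows that the gradients at contractions tend to zero. So Hart's convergence conclusion holds with midpoint crossover, and the question is its cost.

## 4 A Slow Objective Function

We encode several counters in different blocks of binary digits. Each counter is a point on a comb, and it improves by moving toward the tip of a target tooth. The coarsest counter moves by basic steps, so a contraction is impossible until it reaches a tip. The target of each counter is set by the next finer counter, which changes it long before the tip is reached.

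A large cycle could move a counter straight to a tip. To prevent this, we copy the approximate heights of the counters into the integer part of the point. By (1), the integer part cannot change quickly.

### 4.1 Description

Put $\Lambda=\lceil64C_1/c\rceil$. Let $A\ge20$ be a structural constant, to be fixed in Lemma 4. Assume that $n\ge A$ and $\chi\ge2^{-n/A}$, so that $\lambda\le2n/A$.

**The Scales** Let $J=\lfloor\log_2(1/\epsilon)\rfloor$, and magnify space by $2^J$. The step length now starts at $2^J$, and the algorithm stops when it contracts from $\Delta=1$. Set
$$K=\lfloor2^J/(2n)\rfloor,\qquad D=\lfloor(n-5)/2\rfloor,\qquad \ell_i=\Lambda^i\lceil J/\Lambda^D\rceil\quad(i\ge0),$$
$$M_i=2^{\ell_i},\qquad R_i=2^{C_1\lambda\ell_i},\qquad W_i=R_{i+1}=R_i^\Lambda,\qquad \eta=W_0^{-8}.$$
We take $\epsilon$ small throughout. Since $\ell_0\to\infty$, Lemma 3 applies to every $\ell_i$, and
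$$2\lambda\ell_{i+2}+1\le M_i,\qquad 2M_i+2\le R_i. \tag{2}$$
Call a cycle *$i$-small* if $\xi\le\lambda\ell_i$. By Lemma 1 and the choice of $\Lambda$,
$$P(\text{the cycle is not }(i+1)\text{-small})\le2R_i^{-64}. \tag{3}$$

We have $\eta^{-1}=\Theta(2^{\kappa J})$, where $\kappa=8C_1\lambda\Lambda^{1-D}$. Since $\Lambda\ge64C_1$ and $n\ge20$,
$$0<\kappa\le n\Lambda^{2-D}\le n2^{30-3n}<2^{-n}. \tag{4}$$
Let $m$ be the largest integer with $R_m^{20}\le e^{\eta K/2}$. Then $m\ge D$, because $R_D$ is polynomial in $K$ while $\eta K$ grows like a positive power of $K$. By maximality,
$$\ln R_m>\frac{\eta K}{40\Lambda}=\Omega(\epsilon^{-1+\kappa}). \tag{5}$$

**The Combs** Put $B_0=1$ and $B_i=W_i^8$ for $i\ge1$. The comb $\mathcal C_i\subset\mathbf Z^2$ has the *spine* $\{(a,0):0\le a\le(W_i^4-1)W_i\}$ and the *teeth*
$$\{(jW_i,r):0\le r\le KB_i\},\qquad j=0,\dots,W_i^4-1.$$
Joining points at distance one makes it a tree. A *state* is a tuple $h=(h_0,\dots,h_m)$ with $h_i=(a_i,r_i)\in\mathcal C_i$.

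Set $\phi_{m+1}=0$. For $i=m,\dots,0$, the *target* of level $i$ is tooth number $\phi_{i+1}\bmod W_i^4$, and $\phi_i$ is the distance in $\mathcal C_i$ from $h_i$ to the tip of the target. Thus $\phi_i$ depends only on $h_i,\dots,h_m$. States are ranked by the lexicographic order of $(\phi_m,\dots,\phi_0)$, smaller being better.

**The Encoding** The following lemma lets us wind each comb through a block of digits so that small cycles find no long shortcuts.

**Lemma 4** If the structural constant $A$ is large enough, then for each $i\ge1$ there are vectors $\alpha_1=(1,0)$, $\alpha_2=(0,1)$ and $\alpha_3,\dots,\alpha_n\in[0,1]^2$ with the following property. There is no pair $v\in S(\ell_{i+2})$, $s\in\mathbf Z^2$ with $M_i\le\|s\|_\infty\le W_i^9$ and
$$\operatorname{dist}\big(M_i^2v_j-\langle\alpha_j,s\rangle,\ M_i\mathbf Z\big)<2\quad\text{for all }j. \tag{6}$$

**Proof.** Choose $\alpha_3,\dots,\alpha_n$ independently and uniformly. Fix $v$, $s$ and $j\ge3$. Conditional on a suitable component of $\alpha_j$, the number $\langle\alpha_j,s\rangle$ is uniform on an interval of length at least $M_i$. So the $j$th condition in (6) has probability at most $8/M_i$.

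The expected number of forbidden pairs is therefore at most $9W_i^{18}|S(\ell_{i+2})|(8/M_i)^{n-2}$. By Lemma 2 with $\delta=1/(4\Lambda^2)$, its binary logarithm is at most
$$3n+\ell_i\big(18C_1\Lambda\lambda+C_\delta\Lambda^2\lambda+n/4-(n-2)\big).$$
Since $\lambda\le2n/A$, this is at most $3n-n\ell_i/2<0$ when $A$ is large. ∎

Using the vectors for level $i$, define the *code* $w_i(h_i)\in\{0,\dots,M_i-1\}^n$ by
$$w_i(h_i)_j=\lfloor\langle\alpha_j,h_i\rangle\rfloor\bmod M_i.$$
Let $p_i=\lfloor r_i/B_i\rfloor$ and $\rho=\max_{0\le i\le m}p_i$. The *registers* of a state are the $D+2$ integers
$$a_0,\ p_0,\ p_1,\ \dots,\ p_{D-1},\ \max_{D\le i\le m}p_i.$$
They lie in $[0,K]$, since $W_0^5\le K$. Form $y(h)\in\mathbf Z^n$ by writing each register $t$ as a pair of coordinates $(\lfloor t/2\rfloor,\lceil t/2\rceil)$. The remaining coordinates, which include the last one, are zero. The state $h$ is represented by the point
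$$x(h)=y(h)+\sum_{i=1}^mM_i^{-2}w_i(h_i).$$
The $i$th term of the sum occupies binary places $\ell_i+1,\dots,2\ell_i$. These blocks are disjoint, and $y(h)$ is the integer part of $x(h)$. Let $X$ be the set of all points $x(h)$.

The next lemma translates displacements into changes of state.

**Lemma 5** Let $h,h'$ be states, and let $v=x(h')-x(h)$.

(a) If $\|v\|_1\le g$ for an integer $g$, then each register, and also $\rho$, changes by at most $2g$.

(b) If $v\in S(\ell_{i+2})$ and $0\le i\le m$, then $\|h_i'-h_i\|_\infty<M_i$.

(c) If $v\in S(\ell_i)$ and $i\ge1$, then $h'_j=h_j$ for all $j\ge i$. Moreover, $h\mapsto x(h)$ is injective.

(d) If $h'$ is obtained by moving $h_i$ along one edge, then a cycle that starts at $x(h)$, with $\Delta$ held at $1$, generates $x(h')$ with probability at least $1/R_i$. For $i=0$, the vector $v$ is a basic step.

(e) No coordinate step of integer length at least $2$ joins two points of $X$.

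**Proof.** (a) Each register is the sum of two integer parts of coordinates, and $\rho$ is a maximum of registers.

(b) For $i=0$, use (a) and (2). Let $i\ge1$ and $s=h_i'-h_i$. We have $|r_i'-r_i|\le M_iB_i$. For $i<D$ this follows from (a) and (2), and for $i\ge D$ it follows from $K\le M_i$. Hence $\|s\|_\infty\le W_i^9$.

The integer part and the coarser blocks contribute a multiple of $M_i$ to $M_i^2v_j$. The finer blocks contribute less than $1$ in absolute value. Block $i$ contributes $\langle\alpha_j,s\rangle$ modulo $M_i$, with an error less than $1$. So (6) holds, and Lemma 4 gives $\|s\|_\infty<M_i$.

(c) By (1), $v\in2^{-\ell_i}\mathbf Z^n$, so the codes at all levels $j\ge i$ agree. Their first two coordinates give $h_j'\equiv h_j\pmod{M_j}$, and (b) gives equality. If $v=0$, the registers give $h_0'=h_0$ as well.

(d) Each register changes by at most one. For $i=0$, exactly one register changes and no code does. For $i\ge1$, each $\lfloor\langle\alpha_j,h_i\rangle\rfloor$ changes by at most one, so the code changes by $u''+M_iu'$ with $u',u''\in\{0,\pm1\}^n$. In both cases Lemma 3 applies with $\ell=\ell_i$.

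(e) In $y(h)$, the second entry of each pair exceeds the first by $0$ or $1$, and all other entries vanish. Such a step destroys this property. ∎

**The Objective** The initial population consists of $N$ copies of $x_0=e_n$. Note that $x_0\notin X$ and $0\in X$. Let $U$ be the open ball of radius $2^J$ about the origin, and let $\mathcal L=2^{-\ell_{m+1}}\mathbf Z^n$. The finite set $\mathcal L\cap U$ contains $X$ and $x_0$.

We use the standard fact that the compactly supported smooth diffeomorphisms of a connected manifold of dimension at least two can carry any finite list of distinct points to any other such list of the same length [10]. So there is a diffeomorphism $\Phi$ of $\mathbf R^n$, equal to the identity outside $U$, for which $\|\Phi\|$ orders $\mathcal L\cap U$ as follows. The points of $X$ come first, according to their rank. The point $x_0$ comes strictly after them, and all other points come strictly after $x_0$. Define
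$$f(x)=\gamma\|\Phi(x)\|^2,\qquad\gamma>0.$$
This function is smooth, its only stationary point is $\Phi^{-1}(0)$, and $L(x_0)\subset U$. Its Hessian is bounded, so for small $\gamma$ its gradient is 1-Lipschitz in the original coordinates.

We analyze an *auxiliary run* that differs from the actual run in two ways. Contractions from $\Delta=1$ are suppressed, and points outside $\mathcal L$ receive a value larger than $f(x_0)$. Its incumbent therefore stays in $X\cup\{x_0\}$, and it never leaves $X$ after entering it.

### 4.2 Drift Analysis

Consider a cycle of the auxiliary run that starts at $x(h)$ with $\Delta=1$. Primes denote values at the end of the cycle. Call $h$ *safe* if
$$\rho<K/2\quad\text{and}\quad\eta r_m/B_m\le1.$$
In a safe state no counter is at a tip. For $0\le i<m$, define
$$d_i=\big(\phi_{i+1}-\lfloor a_i/W_i\rfloor\big)\bmod W_i^4,\qquad Y_i=r_i-d_i/W_i,$$
where $0\le d_i<W_i^4$. When counter $i$ is on a tooth, $d_i$ is the amount by which $\phi_{i+1}$ must fall before that tooth becomes the target.

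Let $G_i$ be the event that the cycle is $(i+2)$-small. The following lemma shows that the corrected height $Y_i$ drifts downward, even on the target tooth.

**Lemma 6** Suppose that $h$ is safe, $i<m$ and $r_i\ge M_i$. Then $|Y_i'-Y_i|\le2W_i^3$ on $G_i$, and
$$E(Y_i'-Y_i;\,G_i)\le-\frac1{2W_i}.$$

**Proof.** Write $W=W_i$, and suppose that $G_i$ occurs. By Lemma 5(b), counter $i$ stays on its tooth and $|r_i'-r_i|<M_i$. This gives the first claim.

By Lemma 5(c), the levels above $i+1$ are unchanged. Hence the target of level $i+1$ is unchanged, and $\phi_{i+1}$ cannot increase. By Lemma 5(b), counter $i+1$ moves by less than $M_{i+1}$ in each coordinate. This is less than the spacing of its teeth, so it moves a tree distance of at most $2M_{i+1}\le W$. Thus
$$0\le\phi_{i+1}-\phi_{i+1}'\le W,\qquad\text{and so}\qquad Y_i'-Y_i\le M_i+1\quad\text{on }G_i. \tag{7}$$

Suppose first that $d_i\ne0$, so that counter $i$ is not on its target. In an $(i+1)$-small cycle, all higher levels are unchanged. Then $d_i'=d_i$ and $\phi_i'\le\phi_i$, which means that $r_i'\le r_i$. If such a cycle also generates the state with $r_i$ lowered by one, elitism gives $r_i'\le r_i-1$. By Lemma 5(d), (3) and (7),
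$$E(Y_i'-Y_i;\,G_i)\le-\big(R_i^{-1}-2R_i^{-64}\big)+2(M_i+1)R_i^{-64}\le-\frac1{2R_i}\le-\frac1{2W}.$$

Suppose next that $d_i=0$. Counter $i+1$ has a neighbor that is closer to its target tip. The probability that the cycle generates the corresponding state and that $G_i$ occurs is at least $W^{-1}-2W^{-64}\ge1/(2W)$. On this event $\phi_{i+1}$ falls by an amount between $1$ and $W$, so $d_i'\ge W^4-W$ and $Y_i'-Y_i\le M_i+1-W^3$. With (7), this gives
$$E(Y_i'-Y_i;\,G_i)\le M_i+1-W^2/2\le-1.\qquad∎$$

We now combine the levels and account for large cycles. Define
$$\eta_i=\eta/B_i,\qquad Z_i=e^{\eta_iY_i},\qquad\Psi=\sum_{i=0}^{m-1}W_i^{18}Z_i.$$
Then $W_i^{-16}\le\eta_i\le W_i^{-8}$. Since $d_i/W_i<W_i^3$, we have
$$Z_i\le e^{\eta_ir_i}\le2Z_i\qquad(i<m). \tag{8}$$

**Lemma 7** If $h$ is safe, then $E(\Psi'-\Psi)\le8R_m^{18}$.

**Proof.** If $r_i\ge M_i$, apply Lemma 6 and the inequality $e^z\le1+z+z^2$ for $|z|\le1$. This gives
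$$E(Z_i'-Z_i;\,G_i)\le\eta_iZ_i\Big(-\frac1{2W_i}+4\eta_iW_i^6\Big)\le-W_i^{-18}Z_i.$$
If $r_i<M_i$, then $Z_i\le2$, and $Z_i'\le2$ on $G_i$. So in both cases
$$W_i^{18}E(Z_i'-Z_i;\,G_i)\le-Z_i+4W_i^{18}. \tag{9}$$

In every cycle, Lemma 5(a) gives $Z_i'\le e^{\eta(\rho+2\xi+1)}$. Safety and (8) give $e^{\eta\rho}\le3+2\sum_{j<m}Z_j$. Since $\eta\to0$, Lemma 1 gives $E(e^{\eta(4\xi+2)})\le2$, and (3) gives $P(G_i^c)\le2W_i^{-64}$. By the Cauchy–Schwarz inequality,
$$\sum_{i<m}W_i^{18}E(Z_i';\,G_i^c)\le\Big(\sum_{i<m}2W_i^{-14}\Big)\Big(3+2\sum_{j<m}Z_j\Big)\le1+\sum_{j<m}Z_j.$$
Add this to the sum of (9) over $i$. The terms $Z_i$ cancel, and what remains is $1+4\sum_{i<m}W_i^{18}\le8R_m^{18}$. ∎

### 4.3 The Stopping Rule

We can now prove the lower bound, which we state in the original coordinates.

**Theorem 2** For each $N\ge3$, $\mu\in(0,1)$ and $\pi>0$, there is a constant $A$ with the following property. Let $n\ge A$ and $2^{-n/A}\le\chi\le0.9$. For every sufficiently small $\epsilon$, there are a $C^\infty$ function $f$ and a point $x_0\in\mathbf Q^n$ such that:

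- $f$ has a 1-Lipschitz gradient and exactly one stationary point;
- $L(x_0)$ lies in the unit ball;
- the EPSA of Section 2.1 with midpoint crossover, started from $N$ copies of $x_0$, satisfies
$$P\Big(T_\epsilon\ge\exp\big(\epsilon^{-1+2^{-n}}\big)\Big)=1-o(1).$$

**Proof.** We use the function of Section 4.1 and follow the auxiliary run in the magnified coordinates.

*Reaching the last step length.* Call a cycle *preliminary* if it starts with $\Delta\ge2$ or with incumbent $x_0$. No displacement in $2\mathbf Z^n$ improves on $x_0$, because the last coordinate of every point of $X$ has integer part zero. Together with Lemma 5(e), this shows that a sweep with $\Delta\ge2$ ends in a contraction. A sweep from $x_0$ with $\Delta=1$ enters $X$.

So the expected number of preliminary cycles is at most $(J+1)/p$. By Markov's inequality and Lemma 1, with probability $1-o(1)$ there are at most $J^2$ of them, and each has $g\le\sqrt J$. Assume that this happens.

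A cycle contains at most $g$ contractions. If it starts with step length $\Delta$, its displacements therefore lie in $4^{-g}\Delta\mathbf Z^n$ and have 1-norm at most $g\Delta$. The cycles that start with $\Delta\ge2\cdot4^{\sqrt J}$ thus leave the incumbent at $x_0$. The remaining preliminary cycles move it by $2^{o(J)}$ in total.

Consequently, $\rho\le2^{o(J)}$ whenever the incumbent is in $X$ during this period. Since $\eta=O(2^{-\kappa J})$, the period ends in a safe state with
$$\eta r_m/B_m=o(1),\qquad\Psi\le2\sum_{i<m}W_i^{18}\le4R_m^{18}.$$

*Remaining safe.* Consider the next $R_m$ cycles. By (3), they are all $(m+1)$-small with probability at least $1-2R_m^{-63}$. On that event, Lemma 5(b) shows that $r_m$ changes by less than $R_mM_m\le B_m$ in total. Hence the second safety condition holds throughout.

Stop at the first unsafe state or after $R_m$ cycles, whichever comes first. By Lemma 7 and optional stopping, the final value of $\Psi$ has expectation at most $12R_m^{19}$. Suppose that the final state violates only the first safety condition. Then $p_i\ge K/2$ for some $i<m$, and (8) gives
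$$\Psi\ge\tfrac12e^{\eta K/2}\ge\tfrac12R_m^{20}.$$
This has probability at most $24/R_m$. So, with probability $1-o(1)$, all $R_m$ cycles are $(m+1)$-small and start in safe states.

*Comparison with the actual run.* On the events above, every generated point lies in $\mathcal L$, so the altered function values are never used.

Each of the $R_m$ cycles has $g\le\lambda\ell_{m+1}=O(\eta K)=o(K)$. By Lemma 5(a), every incumbent in $X$ up to the end of these cycles has $r_0<K$, including incumbents in the middle of a cycle. Such a point has $\phi_0>0$, so by Lemma 5(d) it has an improving basic step of length one. The point $x_0$ has the improving step $-e_n$. Hence the record is never completed at $\Delta=1$, and no contraction is suppressed.

The actual run therefore agrees with the auxiliary run over this whole period, and $T_\epsilon\ge R_m$. The theorem follows from (4) and (5). ∎

## 5 Conclusions

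Replacing coordinate swaps by averaging preserves the stationary point convergence of the EPSA studied here. In high dimension, however, it raises the worst-case cost of the stopping rule from $O(\epsilon^{-n})$ to almost $\exp(1/\epsilon)$. A discrete crossover operator and a rational population are thus not enough for efficient termination. Lowering the crossover rate restores a polynomial bound only when the rate is exponentially small in $n$. Rounding each midpoint to the lattice $x+\Delta\mathbf Z^n$ is a simpler remedy, since the proof of Theorem 1(c) then applies unchanged.

The lower bound concerns the time until the stopping rule fires. It does not bound the time until a small gradient is first encountered. The objective depends on $\epsilon$, is not convex, and uses far more binary digits than the tolerance itself requires.

Two gaps remain. We have not determined whether the exponent $1-2^{-n}$ can be replaced by $1$. We have also not determined what happens for crossover rates between $(b/N)2^{-n}$ and $2^{-n/A}$, or whether a single sharp threshold separates the two regimes.

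## References

[1] C. AUDET, *Convergence results for generalized pattern search algorithms are tight*, Optimization and Engineering, 5 (2004), pp. 101–122.

[2] C. AUDET AND J. E. DENNIS, JR., *Analysis of generalized pattern searches*, SIAM J. Optimization, 13 (2003), pp. 889–903.

[3] C. AUDET, T. DENORME, Y. DIOUANE, S. LE DIGABEL, AND C. TRIBES, *Adaptive direct search for blackbox optimization*, arXiv:2507.23054.

[4] T. BÄCK AND H.-P. SCHWEFEL, *An overview of evolutionary algorithms for parameter optimization*, Evolutionary Computation, 1 (1993), pp. 1–23.

[5] P. GÁCS, *Reliable cellular automata with self-organization*, J. Statistical Physics, 103 (2001), pp. 45–267.

[6] B. HAJEK, *Hitting-time and occupation-time bounds implied by drift analysis with applications*, Advances in Applied Probability, 14 (1982), pp. 502–525.

[7] W. E. HART, *Evolutionary pattern search algorithms*, tech. rep., Sandia National Laboratories, September 1995.

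[8] J. HORN, D. E. GOLDBERG, AND K. DEB, *Long path problems*, in Parallel Problem Solving from Nature III, 1994, pp. 149–158.

[9] J. LENGLER, *A general dichotomy of evolutionary algorithms on monotone functions*, IEEE Trans. on Evolutionary Computation, 24 (2020), pp. 995–1009.

[10] P. W. MICHOR AND C. VIZMAN, *n-transitivity of certain diffeomorphism groups*, Acta Math. Univ. Comenianae, 63 (1994), pp. 221–225.

[11] J. N. RICHTER, A. WRIGHT, AND J. PAXTON, *Ignoble trails: where crossover is provably harmful*, in Parallel Problem Solving from Nature X, 2008, pp. 92–101.

[12] V. TORCZON, *On the convergence of pattern search algorithms*, SIAM J. Optimization, 7 (1997), pp. 1–25.

[13] L. N. VICENTE, *Worst case complexity of direct search*, EURO J. on Computational Optimization, 1 (2013), pp. 143–153.
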